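\documentclass[11pt]{article}
\usepackage{latexsym,amsmath,amssymb,fullpage}

\newcommand{\nums}{{\mathbb N}}
\newcommand{\reals}{{\mathbb R}}
\newcommand{\nonneg}{{[0,\infty)}}
\newcommand{\strs}{{\{0,1\}^*}}
\newcommand{\prefeq}{\sqsubseteq}
\newcommand{\pref}{\sqsubset}
\newcommand{\success}[1]{{S^{\infty}[{#1}]}}
\newcommand{\strong}[1]{{S^{\infty}_{\rm str}[{#1}]}}
\newcommand{\seqs}{{\bf C}}
\newcommand{\COMP}{{\rm COMP}}
\newcommand{\tuple}[1]{{\langle{#1}\rangle}}
\newcommand{\map}[3]{{{#1}\colon{#2}\rightarrow {#3}}}
\DeclareMathOperator{\Dim}{Dim}
\DeclareMathOperator{\gdim}{gdim}
\DeclareMathOperator{\gDim}{gDim}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{myproof}[1][Proof]{\noindent{\bf #1.}}{\hfill $\Box$\medskip}

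\title{Gales and supergales define the same constructive dimension for
every computable measure, and for a coin exactly when its bias is d.c.e.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Constructive gales and constructive supergales are shown to define the
same dimension, and the same strong dimension, for every computable
probability measure on the Cantor space.  This removes the balance
condition of Fenner \cite{Fenner} and answers his open questions.  The
equivalence extends to all measures, computable or not, that have a
lower semicomputable positive power and an upper semicomputable
positive power.  For biased coins and for finite-order Markov chains
with positive probabilities, this condition is also necessary, and it
holds exactly when the parameters are d.c.e., that is, differences of
left-c.e.\ reals.  Our conversion raises the exponent by an arbitrarily
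small amount.  For every atomless computable measure and every
computable exponent in $(0,1)$, some increase is unavoidable if strong
success is to be preserved.
\end{abstract}

\section{Introduction}

Betting strategies give effective versions of both measure and fractal
dimension.  Schnorr \cite{Schnorr} characterized the Martin-L\"of
random sequences by lower semicomputable martingales, and
supermartingales yield the same class.  Lutz \cite{Lutz} used
supergales, which bet against unfair odds, to assign a constructive
Hausdorff dimension to each sequence.  Athreya, Hitchcock, Lutz, and
Mayordomo \cite{AHLM} obtained a constructive packing dimension, called
strong dimension, by requiring the capital to tend to infinity.  Both
dimensions can be taken with respect to an arbitrary probability
measure, and in this form they have been used to compare probability
measures \cite{Lutz:divergence}.

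A supergale may throw capital away, whereas a gale may not.  Lutz asked
whether this affects constructive dimension.  Hitchcock
\cite{Hitchcock} showed that it does not for the uniform measure, and
the same is noted for strong dimension in \cite{AHLM}.  Independently,
Fenner \cite{Fenner} proved the equivalence for the computable measures
that are \emph{well-balanced}, meaning positive and uniformly
exponentially decaying.  This is the widest class of measures for which
we know of a published proof.  Fenner asked whether his condition can be
relaxed to one he called weak balance, or dropped altogether.

We drop the balance condition, and we also weaken the assumption that
the measure $\nu$ is computable.  It is enough that some positive power
of $\nu$ be lower semicomputable and some positive power be upper
semicomputable (Theorem~\ref{thm:main}).  Atoms and null strings are
allowed.  The gale we build is at least as large as the given supergale
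on every string, so the equivalence holds for strong dimension as well.

Our condition is exact for measures with finitely many conditional
probabilities, all in $(0,1)$ and arranged in a computable pattern.
For these, gales and supergales define the same dimension if and only
if each of the probabilities is a difference of two left-c.e.\ reals
(Theorem~\ref{thm:param}).  Thus gales suffice for a coin whose bias is
Chaitin's $\Omega$.  For other coins they can assign the sequence
$0101\cdots$ a dimension arbitrarily close to $1$.

Finally, for atomless computable measures we show that our hypotheses on
the exponent of the gale are needed.  The exponent must be left-c.e.
Moreover, a computable exponent in $(0,1)$ cannot be kept fixed without
losing strong success, and an integral test tells how much capital is
lost if it is kept fixed (Theorem~\ref{thm:same}).  The closest earlier
result of this kind that we know is that there is no optimal lower
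semicomputable martingale \cite{DGL}.

We do not characterize the equivalence among all probability measures.

\section{Preliminaries}

Our notation largely follows \cite{Lutz,Fenner}.  The Cantor space of
infinite binary sequences is $\seqs$, the empty string is $\lambda$,
and $\prefeq$ and $\pref$ are the prefix and proper prefix relations.
A \emph{prefix set} is a set of pairwise incomparable strings.  For a
function $f$ on strings and $A\subseteq\strs$ we write
$f(A)=\sum_{u\in A}f(u)$.

A function $f$ on $\strs$ is \emph{lower semicomputable}, or
\emph{constructive}, if the relation $q<f(w)$, for rational $q$, is
computably enumerable (c.e.).  It is \emph{upper semicomputable} if
$-f$ is lower semicomputable, and \emph{computable} if it is both.
Lower and upper semicomputable real numbers are called
\emph{left-c.e.}\ and \emph{right-c.e.}, respectively.

A \emph{semimeasure} is a function $\map{M}{\strs}{\nonneg}$ with
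$M(w)\geq M(w0)+M(w1)$ for all $w$.  It is a \emph{measure} if equality
always holds, and a \emph{probability measure} if also $M(\lambda)=1$.
Throughout, $\nu$ is a probability measure and
\[ P=\{w\in\strs \mid \nu(w)>0\}. \]
We call $\nu$ \emph{atomless} if $\nu(w)\to0$ along every sequence.  By
K\"onig's lemma, $\max_{|w|=n}\nu(w)$ then tends to $0$.

For $s\geq 0$, a function $\map{d}{\strs}{\nonneg}$ is a
\emph{$\nu$-$s$-supergale} if $\nu^s d$ is a semimeasure, and a
\emph{$\nu$-$s$-gale} if $\nu^s d$ is a measure (with $0^0=1$).  Since
$\nu$ is nonincreasing along every sequence, a $\nu$-$s$-supergale is
also a $\nu$-$r$-supergale for all $r>s$.  The \emph{success set} and
the \emph{strong success set} of $d$ are
\[ \success{d}=\{z\in\seqs \mid \limsup_{w\pref z}d(w)=\infty\},\qquad
   \strong{d}=\{z\in\seqs \mid \liminf_{w\pref z}d(w)=\infty\}. \]

\begin{definition}
For $X\subseteq\seqs$, let $\dim_\nu(X)$ be the infimum of all real
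$s\geq0$ such that $X\subseteq\success{d}$ for some constructive
$\nu$-$s$-supergale $d$, where $\inf\emptyset=\infty$.  Define
$\Dim_\nu(X)$ in the same way from $\strong{d}$.  Let $\gdim_\nu(X)$
and $\gDim_\nu(X)$ be the corresponding infima for constructive
$\nu$-$s$-gales.
\end{definition}

No oracle for $\nu$ or $s$ is allowed here.  Evidently
$\dim_\nu\leq\gdim_\nu$ and $\Dim_\nu\leq\gDim_\nu$.  The theorem that
we improve is the following.

\begin{theorem}[Fenner \cite{Fenner}]\label{thm:fenner}
Suppose that $\nu$ is computable and that $0<\nu(w)\leq C\alpha^{|w|}$
for all $w$, with constants $C$ and $\alpha<1$.  If $d$ is a
constructive $\nu$-$s$-supergale and $t>s$ is computable, then
$\success{d}\subseteq\success{d'}$ for some constructive
$\nu$-$t$-gale $d'$.
\end{theorem}

We use two other known results.  A real is \emph{d.c.e.}\ if it is the
difference of two left-c.e.\ reals.

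\begin{theorem}[Levin \cite{ZL}]\label{thm:levin}
There is a constructive semimeasure ${\bf M}$ such that every
constructive semimeasure is bounded by a constant multiple of ${\bf M}$.
\end{theorem}

\begin{theorem}[Ambos-Spies, Weihrauch, and Zheng \cite{AWZ}]\label{thm:awz}
A real is d.c.e.\ if and only if it is the limit of a computable
sequence of rationals $(x_k)$ with $\sum_k|x_{k+1}-x_k|<\infty$.  The
d.c.e.\ reals form a field.
\end{theorem}

The next lemma is the argument by which this field is shown to be real
closed; see Raichev \cite{Raichev}.

\begin{lemma}\label{lem:implicit}
Let $\Phi$ be real-valued, computable, and continuously differentiable
near $(\xi,\zeta)\in\reals^n\times\reals$.  Suppose that
$\Phi(\xi,\zeta)=0$ and that the derivative of $\Phi$ in its last
variable is nonzero there.  If the coordinates of $\xi$ are d.c.e.,
then so is $\zeta$.  In particular, computable, continuously
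differentiable functions take d.c.e.\ values at d.c.e.\ arguments.
\end{lemma}

\begin{myproof}
The implicit function theorem gives an open rational box $U\ni\xi$ and
an open rational interval $I\ni\zeta$ such that, for $x\in U$, the
function $\Phi(x,\cdot)$ is strictly monotone on $I$ and has a zero
$F(x)\in I$, with $F$ Lipschitz on $U$.  For rational $x\in U$ we can
compute $F(x)$ by searching for sign changes.  Take a computable
sequence of rational points $x_k\in U$ of finite total variation
converging to $\xi$.  Rational $2^{-k}$-approximations to $F(x_k)$ have
finite total variation and converge to $\zeta$, so
Theorem~\ref{thm:awz} applies.
\end{myproof}

We will bound the initial capital of our gales by an elementary
inequality.

\begin{lemma}\label{lem:path}
Let $M$ be a semimeasure, and let $\map{\kappa}{\strs}{\nonneg}$
satisfy $\sum_{v\prefeq w}\kappa(v)\leq C$ for every $w$.  Then
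$\sum_v\kappa(v)M(v)\leq CM(\lambda)$.
\end{lemma}

\begin{myproof}
Put $\bar M(\lambda)=M(\lambda)$, $\bar M(w1)=M(w1)$, and
$\bar M(w0)=\bar M(w)-M(w1)$.  By induction $\bar M\geq M$, and
$\bar M$ is a measure.  Hence for every $n$,
\[ \sum_{|v|\leq n}\kappa(v)M(v)\leq
   \sum_{|w|=n}\bar M(w)\sum_{v\prefeq w}\kappa(v)\leq CM(\lambda). \]
\end{myproof}

\section{Main Results}

What must we know about $\nu$ in order to turn a supergale into a gale?
Approximating a power of $\nu$ from below turns the supergale into a
constructive semimeasure.  Approximating a power from above turns a
constructive measure into a gale.  The two powers need not be the same,
and we will see that nothing more is needed to get from the semimeasure
to the measure.

\begin{definition}
A probability measure $\nu$ is \emph{power computable} if there are
reals $\sigma,\tau>0$ such that $\nu^\sigma$ is lower semicomputable
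and $\nu^\tau$ is upper semicomputable.
\end{definition}

Every computable measure is power computable, with $\sigma=\tau=1$.
Either exponent may be multiplied by any positive rational.  So for a
power computable $\nu$, the possible values of $\sigma$ are dense in
$(0,\infty)$, as are those of $\tau$.  Also, $P$ is c.e.

\begin{theorem}\label{thm:main}
Let $\nu$ be a power computable probability measure, let $s\geq0$, and
let $t>s$ be such that $\nu^t$ is upper semicomputable.  For every
constructive $\nu$-$s$-supergale $d$ there is a constructive
$\nu$-$t$-gale $d'$ with $d'(w)\geq d(w)$ for all $w\in\strs$.  In
particular, $\success{d}\subseteq\success{d'}$ and
$\strong{d}\subseteq\strong{d'}$.
\end{theorem}

\begin{myproof}
As in \cite{Schnorr,Hitchcock,Fenner}, we add up many simple
strategies.  Each of ours stakes everything on one infinite path.  The
paths come from an approximate form of the heavy path decomposition of
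Sleator and Tarjan \cite{ST}.

Choose $r\in(s,t)$ and $0<\eta\leq\min\{1,t-r\}$ such that $\nu^r$ and
$\nu^\eta$ are lower semicomputable.  Then $M=\nu^r d$ is a
constructive semimeasure.  Let $\epsilon=\eta/2$.  Choose
$0<\sigma\leq\tau\leq1$ with $\tau/\sigma\leq1+\epsilon$ such that
$\nu^\sigma$ is lower and $\nu^\tau$ is upper semicomputable.

Given $x\in P$, search for a bit $b$ with
\begin{equation}\label{eqn:heavy}
3\,\nu(xb)^\sigma>\nu(x)^\tau .
\end{equation}
This condition is c.e.  It holds for a child with
$\nu(xb)\geq\nu(x)/2$, since then
$\nu(xb)^\sigma\geq\nu(xb)^\tau\geq\nu(x)^\tau/2$.  Let $x^+=xb$ for
the first $b$ found.  With $c=3^{-1/\sigma}$ we have
\begin{equation}\label{eqn:plus}
\nu(x^+)>c\,\nu(x)^{\tau/\sigma}\geq c\,\nu(x)^{1+\epsilon},
\end{equation}
so $x^+\in P$.  The \emph{ray from $v\in P$} consists of
$v,v^+,v^{++},\ldots$\,.  Let $\delta_v$ be the unit point mass at the
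limit of this ray.  It vanishes outside $P$ and is computable uniformly
in $v\in P$.

Let $H$ consist of $\lambda$ and all strings $xb\in P$ with
$xb\neq x^+$.  This set is c.e.  Define
\begin{equation}\label{eqn:m}
m=\sum_{v\in H}\nu(v)^\eta M(v)\,\delta_v .
\end{equation}
We check that $m(\lambda)$ is finite.  If $v=xb\in H$, then
$\nu(x)-\nu(v)=\nu(x^+)$.  Concavity of $y\mapsto y^\epsilon$ and
(\ref{eqn:plus}) give
\[ \nu(x)^\epsilon-\nu(v)^\epsilon
   \;\geq\;\epsilon\,\nu(x)^{\epsilon-1}\nu(x^+)
   \;\geq\; c\epsilon\,\nu(x)^{2\epsilon}
   \;\geq\; c\epsilon\,\nu(v)^\eta . \]
Along any path, $\nu^\epsilon$ is nonincreasing and drops by at most
$1$ in total.  So for every string $w$,
\[ \sum_{v\in H,\;v\prefeq w}\nu(v)^\eta\leq 1+\frac{1}{c\epsilon}, \]
and $m(\lambda)<\infty$ by Lemma~\ref{lem:path}.  Thus $m$ is a
constructive measure that vanishes outside $P$.

Now let $w\in P$, and let $v$ be its longest prefix in $H$.  Then $w$
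lies on the ray from $v$, so
\begin{equation}\label{eqn:dom}
m(w)\geq\nu(v)^\eta M(v)\geq\nu(w)^\eta M(w)\geq\nu(w)^t d(w).
\end{equation}
Put $d'(w)=m(w)/\nu(w)^t$ for $w\in P$, and $d'(w)=d(w)$ otherwise.
Then $\nu^t d'=m$ on all strings, so $d'$ is a $\nu$-$t$-gale.  By
(\ref{eqn:dom}), $d'\geq d$.  Finally, for rational $q\geq0$ and any
string $w$,
\[ q<d'(w)\quad\mbox{iff}\quad q<d(w)\ \mbox{ or }\ q\,\nu(w)^t<m(w). \]
The condition on the right is c.e., so $d'$ is constructive.
\end{myproof}

\noindent{\bf Remark.}  If we use ${\bf M}$ for $M$ in (\ref{eqn:m})
and let $d'=0$ outside $P$, we get one constructive $\nu$-$t$-gale that
dominates every constructive $\nu$-$s$-supergale on $P$ up to a
constant factor.  For the uniform measure, this is the multiplicative
optimality asked about in the first question of \cite{Hitchcock}.

\medskip

Since the admissible $t$ are dense, we obtain the equivalence.

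\begin{corollary}\label{cor:dim}
If $\nu$ is power computable, then $\gdim_\nu(X)=\dim_\nu(X)$ and
$\gDim_\nu(X)=\Dim_\nu(X)$ for every $X\subseteq\seqs$.
\end{corollary}

If $\nu$ is computable and $t>0$ is left-c.e., then $\nu^t$ is upper
semicomputable, being the infimum of $\nu^q$ over rationals $0<q<t$.
So Theorem~\ref{thm:fenner} needs no balance condition at all.

\begin{corollary}\label{cor:computable}
Let $\nu$ be any computable probability measure, and let $t>s\geq0$
with $t$ left-c.e.  Every constructive $\nu$-$s$-supergale is bounded
above by a constructive $\nu$-$t$-gale.
\end{corollary}

We next show that power computability is the exact condition for the
equivalence in a natural class of measures.

\begin{definition}
A probability measure $\nu$ is \emph{finitely parametrized}, with
\emph{parameters} $p_1,\ldots,p_k\in(0,1)$, if there is a computable
surjection $\map{\gamma}{\strs}{\{1,\ldots,k\}}$ such that
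$\nu(w0)=p_{\gamma(w)}\,\nu(w)$ for all $w$.
\end{definition}

The parameters may be arbitrary reals in $(0,1)$.  The case $k=1$ is a
biased coin.  The class also contains every finite-order Markov chain
with positive initial and transition probabilities.  Let $\COMP$ be the
set of computable sequences.

\begin{theorem}\label{thm:param}
For a finitely parametrized $\nu$, the following are equivalent.
\begin{enumerate}
\item Every parameter of $\nu$ is d.c.e.
\item $\nu$ is power computable.
\item $\gdim_\nu(X)=\dim_\nu(X)$ for all $X\subseteq\seqs$.
\item $\gDim_\nu(X)=\Dim_\nu(X)$ for all $X\subseteq\seqs$.
\item $\gdim_\nu(\COMP)=0$.
\end{enumerate}
\end{theorem}

\begin{myproof}
Assume (1), and let $\pi_1,\ldots,\pi_{2k}$ list the numbers $p_i$ and
$1-p_i$.  By Lemma~\ref{lem:implicit} we can write
$\ln\ln(1/\pi_j)=\alpha_j-\beta_j$ with $\alpha_j$ and $\beta_j$
left-c.e.  Put $\tau=\exp(\sum_i\beta_i)$ and
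$\sigma=\exp(-\sum_i\alpha_i)$.  Then
\[ \tau\ln\frac1{\pi_j}=\exp\Big(\alpha_j+\sum_{i\neq j}\beta_i\Big),
   \qquad
   \sigma\ln\frac1{\pi_j}=\exp\Big(-\beta_j-\sum_{i\neq j}\alpha_i\Big). \]
The first number is left-c.e.\ and the second is right-c.e.  Hence each
$\pi_j^\tau$ is right-c.e.\ and each $\pi_j^\sigma$ is left-c.e.  Using
$\gamma$, we can effectively write $\nu(w)$ as a product of numbers
$\pi_j$.  This proves (2).  By Corollary~\ref{cor:dim}, (2) implies (3)
and (4).

Fix a rational $\rho\in(0,1/2)$ with $\rho\leq p_i\leq1-\rho$ for all
$i$.  For every rational $s>0$, the function
$(1-\rho)^{-s|w|}\,{\bf M}(w)$ is a constructive $\nu$-$s$-supergale,
because $\nu(wb)\leq(1-\rho)\nu(w)$.  It tends to infinity along every
computable sequence $z$, by Theorem~\ref{thm:levin} applied to the
point mass at $z$.  So $\dim_\nu(\COMP)=\Dim_\nu(\COMP)=0$, whatever
the parameters are.  As $\gdim_\nu\leq\gDim_\nu$, each of (3) and (4)
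implies (5).

Now assume (5).  There is a constructive $\nu$-$t$-gale $d$ with
$\COMP\subseteq\success{d}$ and with $t$ so small that $\rho^t>1/2$.
Then $t<1$.  Also $t>0$, since $\nu$-$0$-gales are bounded.  We have
$d(w)>0$ for every $w$, for otherwise $d$ would vanish on all
extensions of $w$ and fail on $w000\cdots$.  The ratios
\[ A_w=d(w0)/d(w),\qquad B_w=d(w1)/d(w) \]
are therefore positive, and they are d.c.e.\ by Theorem~\ref{thm:awz}.
The gale condition reads
\begin{equation}\label{eqn:line}
A_w\,p_{\gamma(w)}^t+B_w\,(1-p_{\gamma(w)})^t=1 .
\end{equation}

We first show that $t$ is d.c.e.  One of the two terms in
(\ref{eqn:line}) is at most $1/2$, so
$\min\{A_w,B_w\}\leq\rho^{-t}/2<1$.  Suppose that the pair $(A_w,B_w)$
depended only on $\gamma(w)$.  Then a finite table would give, from
$\gamma(w)$, a bit $b$ with $d(wb)<d(w)$.  Following the table would
produce a computable sequence on which $d$ fails.  Hence there are
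strings $w,w'$ with $\gamma(w)=\gamma(w')=i$ and
$(A_w,B_w)\neq(A_{w'},B_{w'})$.

Let $x=p_i^t$ and $y=(1-p_i)^t$.  The two pairs are distinct solutions
of $Ax+By=1$, so they are linearly independent.  Thus $(x,y)$ is the
unique solution of a linear system with d.c.e.\ coefficients, and $x$
and $y$ are d.c.e.  Moreover,
\[ x^{1/t}+y^{1/t}=1, \]
and for fixed $x,y\in(0,1)$ the left side has positive derivative in
$t$.  By Lemma~\ref{lem:implicit}, $t$ is d.c.e.

Now let $p=p_j$ be any parameter, and choose $w$ with $\gamma(w)=j$.
If the left side of (\ref{eqn:line}) has nonzero derivative with
respect to $p$, then $p$ is d.c.e.\ by Lemma~\ref{lem:implicit}.
Otherwise $A_wp^{t-1}=B_w(1-p)^{t-1}$, that is,
\[ p=\frac{A_w^{1/(1-t)}}{A_w^{1/(1-t)}+B_w^{1/(1-t)}}, \]
and the same lemma shows that $p$ is d.c.e.  This proves (1).
\end{myproof}

\noindent{\bf Remark.}  The failure can be extreme.  Let $\nu$ be a
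coin whose bias $p$ is not d.c.e., and let a constructive
$\nu$-$t$-gale succeed on $z=0101\cdots$.  The pairs $(A_w,B_w)$ for
$w\pref z$ all equal one pair $(A,B)$, since otherwise $x$, $y$, $t$,
and $p=x^{1/t}$ would be d.c.e.\ as above.  Success requires $AB>1$,
while (\ref{eqn:line}) gives $AB\,(p(1-p))^t\leq1/4$.  Hence
\[ \dim_\nu(\{z\})=0\qquad\mbox{but}\qquad
   \gdim_\nu(\{z\})\geq\frac{2}{-\log_2(p(1-p))}. \]
The last bound tends to $1$ as $p\to1/2$.

\section{The Exponent}

Corollary~\ref{cor:computable} assumes that $t$ is left-c.e.\ and that
$t>s$.  We show that neither assumption can be dropped.  In this
section $\nu$ is an \emph{atomless computable} probability measure.
This includes every measure covered by Theorem~\ref{thm:fenner}.

\begin{proposition}
Let $\nu$ be atomless and computable, and let $t>0$.  If there is a
constructive $\nu$-$t$-gale $d$ with $d(\lambda)>0$, then $t$ is
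left-c.e.
\end{proposition}

\begin{myproof}
Fix a rational $C>d(\lambda)$.  For rational $q>0$, let
$S_n(q)=\sum_{|w|=n}\nu(w)^qd(w)$.  If $q\geq t$, then
$S_n(q)\leq d(\lambda)$ for all $n$.  If $q<t$, then
$S_n(q)\geq(\max_{|w|=n}\nu(w))^{q-t}\,d(\lambda)\to\infty$.  So $q<t$
iff $S_n(q)>C$ for some $n$, which is a c.e.\ condition.
\end{myproof}

To describe what happens at $t=s$, define $L$ on $P$ by
\[ L(\lambda)=0,\qquad L(wb)=L(w)+1-\frac{\nu(wb)}{\nu(w)} . \]
This is the expected number of errors made on $w$ by a predictor who
draws each guess from the conditional distribution of $\nu$.  For the
uniform measure $L(w)=|w|/2$.  Since $1-y\leq\ln(1/y)$, we have
\begin{equation}\label{eqn:L}
0\leq L(u)-L(v)\leq\ln\frac{\nu(v)}{\nu(u)}
\qquad\mbox{for } v\prefeq u\in P.
\end{equation}

\begin{theorem}\label{thm:same}
Let $\nu$ be atomless and computable, let $s\in(0,1)$ be computable,
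and let $\map{a}{\nonneg}{(0,\infty)}$ be computable and nonincreasing.
\begin{enumerate}
\item If $\int_0^\infty a<\infty$, then for every constructive
$\nu$-$s$-supergale $d$ there is a constructive $\nu$-$s$-gale $d'$
with $d'(w)\geq a(L(w))\,d(w)$ for all $w\in P$.
\item If $\int_0^\infty a=\infty$, then there are a constructive
$\nu$-$s$-supergale $d$ and a sequence $z\in\strong{d}$, with all its
prefixes in $P$, such that every constructive $\nu$-$s$-gale $d'$
satisfies
\[ \liminf_{w\pref z}\frac{d'(w)}{a(L(w))}=0 . \]
\end{enumerate}
In particular, taking $a=1$, there is a sequence on which some
constructive $\nu$-$s$-supergale succeeds strongly and no constructive
$\nu$-$s$-gale does.
\end{theorem}

Write $h=\nu^s$, which is a computable function.

\medskip

\begin{myproof}[Proof of part 1]
Let $M=hd$.  Put $\kappa(\lambda)=a(0)$, put
$\kappa(xb)=a(L(xb))\,(L(xb)-L(x))$ for $xb\in P$, and put $\kappa=0$
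outside $P$.  As $a$ is nonincreasing, the sum of $\kappa$ along any
path is at most $a(0)+\int_0^\infty a$.  For $v\in P$, let $\nu_v$ be
$\nu$ conditioned on extending $v$.  By Lemma~\ref{lem:path},
$m=\sum_{v\in P}\kappa(v)M(v)\,\nu_v$ is a constructive measure, and it
vanishes outside $P$.  For $w\in P$, the terms with $v\prefeq w$ give
\[ m(w)\geq a(L(w))M(w)\,\nu(w)\left(1+\sum_{xb\prefeq w}
   \Big(\frac1{\nu(xb)}-\frac1{\nu(x)}\Big)\right)=a(L(w))M(w). \]
Take $d'=m/h$ on $P$ and $d'=0$ elsewhere.
\end{myproof}

For part 2, the supergale waits until a gale has committed its capital
and then moves to where the gale has put less.  The gale must pay again
at every such move.  Meanwhile the supergale has to stay large on every
intermediate string, and the next two lemmas arrange this.

We use the rays given by (\ref{eqn:heavy}) with $\sigma=\tau=1$, so
that $\nu(x^+)>\nu(x)/3$.  If $u$ is on the ray from $v$, a
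\emph{side string between $v$ and $u$} is a string $xb\in P$ with
$v\prefeq x\pref u$ and $xb\neq x^+$.  These strings have total measure
$\nu(v)-\nu(u)$, and together with $u$ they form a prefix set.  Fix a
rational $\theta\in(0,1)$ with
\[ \theta^s<1/4\qquad\mbox{and}\qquad(1-\theta)(3/2)^{1-s}>1, \]
and from now on let $c=\theta/108$.

\begin{lemma}\label{lem:split}
Given $v\in P$, we can effectively find a string $v^*\neq v$ on the ray
from $v$, and pairwise disjoint sets $D,G_0,G_1$ of side strings
between $v$ and $v^*$, such that
\begin{gather*}
\nu(v^*)>c\,\nu(v),\qquad h(v^*)<h(v)/2,\qquad h(v)<h(D)<2h(v),\\
c\,h(v)<h(G_i)<h(v)/2\quad(i=0,1).
\end{gather*}
\end{lemma}

\begin{myproof}
The conditions are c.e., so we need only prove existence.  Since $\nu$
is atomless, the ray from $v$ has a first string $v_1$ with
$\nu(v_1)\leq\theta\nu(v)$, a first $v_2$ with
$\nu(v_2)\leq\nu(v_1)/2$, and a first $v^*$ with
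$\nu(v^*)\leq\nu(v_2)/2$.  Each step on the ray keeps more than a third
of the measure, so
\[ \nu(v_1)>\theta\nu(v)/3,\qquad\nu(v_2)>\theta\nu(v)/18,\qquad
   \nu(v^*)>c\,\nu(v). \]
Also $h(v^*)\leq\theta^sh(v)<h(v)/2$.

Let $Y$ be the set of side strings between $v$ and $v_1$.  Then
$\nu(Y)\geq(1-\theta)\nu(v)$, and $\nu(y)<\frac23\nu(v)$ for $y\in Y$.
Hence $h(Y)\geq(1-\theta)(3/2)^{1-s}h(v)>h(v)$.  Let $D\subseteq Y$ be
minimal with $h(D)>h(v)$.  As $h(y)<h(v)$ for $y\in Y$, we get
$h(D)<2h(v)$.

Let $Y_0$ be the set of side strings between $v_1$ and $v_2$, and $Y_1$
the set of those between $v_2$ and $v^*$.  For $i=0,1$ we have
$h(Y_i)/h(v)\geq\nu(Y_i)/\nu(v)>\theta/36>c$, and $h(y)<h(v)/4$ for
$y\in Y_i$.  A minimal $G_i\subseteq Y_i$ with $h(G_i)>c\,h(v)$
therefore has $h(G_i)<(c+\frac14)h(v)<h(v)/2$.
\end{myproof}

Call $(v^*,D,G_0,G_1)$ the \emph{split} of $v$.  Note that
$h(v^*)>c\,h(v)$.  By (\ref{eqn:L}), every string $u$ in the split
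satisfies
\begin{equation}\label{eqn:step}
L(u)\leq L(v^*)+1\leq L(v)+K,\qquad\mbox{where }K=1+\ln(1/c).
\end{equation}

\begin{lemma}\label{lem:tree}
Suppose $\int_0^\infty a=\infty$.  Given $w\in P$ and an index of a
lower semicomputable $\map{g}{\strs}{[0,\infty]}$, we can effectively
enumerate a set $T\subseteq P$ of extensions of $w$ such that
\begin{enumerate}
\item[(a)] for each $u\in T$, the set $T$ contains the ray from $u$ and
all $x$ with $w\prefeq x\prefeq u$;
\item[(b)] $h(A)\leq h(w)/c$ for every finite prefix set $A\subseteq T$;
\item[(c)] if $g$ is a (finite) measure, then $g(v)\leq a(L(v))\,h(v)$
for some $v\in T$.
\end{enumerate}
\end{lemma}

\begin{myproof}
We build finite prefix sets $T_0,T_1,\ldots$, and we give each
$v\in T_j$ a computable real $r(v)\in[1,4/c]$.  We also build
increasing additive approximations $q_j$ to $g$, in the spirit of
\cite[Lemma 2.5]{BFL}.  Start with $T_0=\{w\}$, $r(w)=1$, $n_{-1}=0$,
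and $q_{-1}(\lambda)=0$.

In round $j\geq0$, find the split of each $v\in T_j$.  Let
$n_j>n_{j-1}$ bound the lengths of all strings in these splits.  Search
for nonnegative rationals $q_j(x)$ for $|x|=n_j$, each either zero or
less than $g(x)$, whose additive extension to shorter strings satisfies
\begin{equation}\label{eqn:search}
q_j(x)\geq q_{j-1}(x)\ \mbox{ for }|x|=n_{j-1},\qquad
q_j(v)>a(L(v))\,h(v)\ \mbox{ for }v\in T_j .
\end{equation}
If the search never ends, there are no further rounds.

If it ends, treat each $v\in T_j$ as follows.  Name the sets $G_0,G_1$
of its split $G(v),G'(v)$, in such a way that
$q_j(G(v))\leq q_j(G'(v))$.  Approximate $r(v)$ until one of $r(v)<4$
and $r(v)>3$ is verified, and let
\[ R(v)=\begin{cases}
 \{v^*\}\cup G(v)&\mbox{in the first case,}\\
 \{v^*\}\cup G(v)\cup D&\mbox{in the second case.}
 \end{cases} \]
For $u\in R(v)$ put $r(u)=r(v)h(v)/h(R(v))$.  The ratio $h(R(v))/h(v)$
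lies in $(c,1)$ in the first case and in $(1,3)$ in the second.  Either
way $r(u)\in[1,4/c]$.  We also have
\begin{equation}\label{eqn:budget}
\sum_{u\in R(v)}r(u)h(u)=r(v)h(v).
\end{equation}
Let $T_{j+1}=\bigcup_{v\in T_j}R(v)$.

Let $T$ be the union of the rays from the members of all the $T_j$ that
get defined.  This set is c.e.\ uniformly in the data.  Property (a)
follows by induction on $j$, since each member of $R(v)$ is a child of
a string on the ray from $v$.

For (b) we may assume that all the $T_j$ are defined.  Indeed, if a
search never ends, we may continue for the sake of the argument with
$G(v)=G_0$ from then on, which only enlarges $T$.  The ray from a
member $v$ of some $T_j$ then passes through $v^*\in T_{j+1}$,
$v^{**}\in T_{j+2}$, and so on.  So each $x\in A$ satisfies
$v\prefeq x\pref v^*$ for some $v\in\bigcup_jT_j$, and
\[ h(x)\leq h(v)<h(v^*)/c\leq r(v^*)h(v^*)/c . \]
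Distinct members of $A$ give incomparable strings $v^*$.  By
(\ref{eqn:budget}), the sum of $rh$ over a finite prefix subset of
$\bigcup_jT_j$ is at most $h(w)$.  This proves (b).

For (c), suppose that $g$ is a measure with $g(v)>a(L(v))h(v)$ for all
$v\in T$.  Then every search ends, because (\ref{eqn:search}) holds
once the values $q_j(x)$ for $|x|=n_j$ are close enough to $g(x)$.  Let
\[ E_j=\bigcup_{v\in T_j}G(v),\qquad E'_j=\bigcup_{v\in T_j}G'(v). \]
The function $q_{j+1}-q_j$ is nonnegative and additive on strings of
length at most $n_j$.  Moreover $E_j\subseteq T_{j+1}$ is a prefix set,
and $q_j(E_j)\leq q_j(E'_j)\leq g(E'_j)$.  Therefore
\begin{equation}\label{eqn:cost}
\sum_{u\in E_j}a(L(u))h(u)\leq q_{j+1}(E_j)
\leq g(E'_j)+q_{j+1}(\lambda)-q_j(\lambda).
\end{equation}
Members of $E'_j$ are incomparable with members of $T_{j+1}$.  So the
sets $E'_j$ are pairwise disjoint and their union is a prefix set.
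Summed over $j$, the right side of (\ref{eqn:cost}) is thus at most
$2g(\lambda)$.

On the other hand, (\ref{eqn:budget}) and $r\leq4/c$ give
$h(T_j)\geq c\,h(w)/4$, so $h(E_j)\geq c^2h(w)/4$.  By
(\ref{eqn:step}), the left side of (\ref{eqn:cost}) is at least
\[ \frac{c^2h(w)}{4}\;a\big(L(w)+(j+1)K\big). \]
These terms have infinite sum, because $a$ is nonincreasing and
$\int_0^\infty a=\infty$.  This contradiction proves (c).
\end{myproof}

\begin{myproof}[Proof of part 2 of Theorem~\ref{thm:same}]
Let $g_0,g_1,\ldots$ be an effective list of the lower semicomputable
functions from $\strs$ to $[0,\infty]$.  Number the pairs in
$\strs\times\nums$ effectively as $i=\tuple{x,e}$.  If $x\in P$, find
$w_i\neq x$ on the ray from $x$ with $h(w_i)<4^{-i}$, and let $T^i$ be
the set given by Lemma~\ref{lem:tree} for $w_i$ and $g_e$.  If
$x\notin P$, let $T^i=\emptyset$.  The sets $T^i$ are uniformly c.e.

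We convert them to semimeasures by a device familiar from partial
randomness (cf.\ \cite{CST}).  Let
\[ N_i(y)=\sup\{h(A)\mid A\subseteq T^i
   \mbox{ is a finite prefix set of extensions of }y\}. \]
The $N_i$ are uniformly constructive semimeasures that vanish outside
$P$.  We have $N_i\geq h$ on $T^i$, and $N_i(\lambda)\leq4^{-i}/c$ by
(b).  So $N=\sum_i2^iN_i$ is a constructive semimeasure.  Put $d=N/h$
on $P$ and $d=0$ elsewhere.  Then $d$ is a constructive
$\nu$-$s$-supergale, and $d\geq2^i$ on $T^i$.

Choose indices $e_0,e_1,\ldots$, not necessarily effectively, so that
each $g_{e_k}$ is a measure and every constructive measure occurs
infinitely often.  Let $x_0=\lambda$.  Given $x_k\in P$, put
$i_k=\tuple{x_k,e_k}$ and use (c) to choose $x_{k+1}\in T^{i_k}$ with
\begin{equation}\label{eqn:low}
g_{e_k}(x_{k+1})\leq a(L(x_{k+1}))\,h(x_{k+1}).
\end{equation}
Since $x_k\pref w_{i_k}\prefeq x_{k+1}$, the $x_k$ converge to a
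sequence $z$ whose prefixes all lie in $P$.  The string $w_{i_{k+1}}$
is on the ray from $x_{k+1}$.  So by (a), every $y$ with
$w_{i_k}\prefeq y\prefeq w_{i_{k+1}}$ lies in $T^{i_k}$ and has
$d(y)\geq2^{i_k}$.  The numbers $i_k$ are distinct, so $z\in\strong{d}$.

Finally, let $d'$ be a constructive $\nu$-$s$-gale and $n$ a positive
integer.  Then $nhd'$ is a constructive measure.  By (\ref{eqn:low}),
$d'(x_{k+1})\leq a(L(x_{k+1}))/n$ for infinitely many $k$.
\end{myproof}

\section{Further Research}

The necessity proof in Theorem~\ref{thm:param} finds two strings at
which the gale bets differently against the same conditional
probability.  Such strings need not exist when there are infinitely
many parameters.  Suppose that the conditional probabilities of $\nu$
are bounded away from $0$ and that $\gdim_\nu=\dim_\nu$.  Must every
$\nu(w)$ be d.c.e.?  A characterization would be interesting even for
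independent tosses with varying biases.

The proof of part 1 of Theorem~\ref{thm:same} works for every
computable measure, but part 2 uses the absence of atoms in
Lemma~\ref{lem:split}.  For which computable measures with atoms can
strong success be preserved at a fixed exponent in $(0,1)$?

\begin{thebibliography}{99}

\bibitem{AWZ} K.~Ambos-Spies, K.~Weihrauch, and X.~Zheng.
Weakly computable real numbers.
\emph{Journal of Complexity}, 16:676--690, 2000.

\bibitem{AHLM} K.~B. Athreya, J.~M. Hitchcock, J.~H. Lutz, and E.~Mayordomo.
Effective strong dimension in algorithmic information and computational
complexity. \emph{SIAM Journal on Computing}, 37:671--705, 2007.

\bibitem{BFL} G.~Barmpalias, N.~Fang, and A.~Lewis-Pye.
Monotonous betting strategies in warped casinos.
\emph{Information and Computation}, 271, 2020. arXiv:1807.04635.

\bibitem{CST} C.~S. Calude, L.~Staiger, and S.~A. Terwijn.
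On partial randomness.
\emph{Annals of Pure and Applied Logic}, 138:20--30, 2006.

\bibitem{DGL} R.~Downey, E.~Griffiths, and G.~LaForte.
On Schnorr and computable randomness, martingales, and machines.
\emph{Mathematical Logic Quarterly}, 50:613--627, 2004.

\bibitem{Fenner} S.~A. Fenner.
Gales and supergales are equivalent for defining constructive Hausdorff
dimension. arXiv:cs/0208044, 2002.

\bibitem{Hitchcock} J.~M. Hitchcock.
Gales suffice for constructive dimension.
\emph{Information Processing Letters}, 86:9--12, 2003. arXiv:cs/0208043.

\bibitem{Lutz} J.~H. Lutz.
The dimensions of individual strings and sequences.
\emph{Information and Computation}, 187:49--79, 2003. arXiv:cs/0203017.

\bibitem{Lutz:divergence} J.~H. Lutz.
A divergence formula for randomness and dimension.
\emph{Theoretical Computer Science}, 412:166--177, 2011.

\bibitem{Raichev} A.~Raichev.
Relative randomness and real closed fields.
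\emph{Journal of Symbolic Logic}, 70:319--330, 2005.

\bibitem{Schnorr} C.~P. Schnorr.
A unified approach to the definition of random sequences.
\emph{Mathematical Systems Theory}, 5:246--258, 1971.

\bibitem{ST} D.~D. Sleator and R.~E. Tarjan.
A data structure for dynamic trees.
\emph{Journal of Computer and System Sciences}, 26:362--391, 1983.

\bibitem{ZL} A.~K. Zvonkin and L.~A. Levin.
The complexity of finite objects and the development of the concepts of
information and randomness by means of the theory of algorithms.
\emph{Russian Mathematical Surveys}, 25:83--124, 1970.

\end{thebibliography}

\end{document}
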